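# Unconditional Forgetting in Chaotic Quantum Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Xia, and Li bounded the mean performance of a quantum reservoir with a Gaussian-unitary-ensemble Hamiltonian by a quantity that halves with each step of delay. Their theorem assumes a decorrelation condition that they tested numerically. We remove this assumption and lower the decay factor from $1/2$ to an explicit constant, approximately $0.418$ for uniform inputs. Our bound holds for all delays $\tau=o(d)$, where $d$ is the Hilbert-space dimension, and the evolution time may diverge arbitrarily slowly. The range of delays is optimal up to a factor $\log d$. We also prove the decorrelation condition on long windows, show that a typical reservoir forgets exponentially at every delay and for every input sequence, and obtain a performance bound that needs no regularization.

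***Introduction.—*** A quantum reservoir computer feeds a time series into a fixed many-body system and trains a linear readout of its observables [1]. Simulations find the best performance near the onset of chaos [2,3]. Cao, Xia, and Li [4] explained the decline on the chaotic side by a forgetting theorem for Hamiltonians from the Gaussian unitary ensemble (GUE). Because the same unitary acts at every step, it is correlated with the memory it has produced. Their theorem assumes that this correlation is negligible, a condition they call the effective decorrelation approximation (EDA).

The closest results that treat this correlation concern Haar-random unitaries. Xiong *et al.* [5] found that ensemble-averaged memory indicators are suppressed with reservoir size and, for one reset qubit, decay by a factor $1/2$ per step. Wang [6] proved that overlaps of reservoir states converge to a recursive kernel at fixed history length, and named long-time GUE dynamics as a further problem. For a single random channel, spectral gaps are known for mixtures of unitaries [7–9] and for random isometries with at least 169 Kraus operators [10]. A driven reservoir instead composes many different nonunital channels, each with two Kraus operators and all built from one unitary.

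Here we bound such products at every length. This yields the theorem of Ref. [4] without the EDA, with a strictly smaller decay factor, and for much shorter evolution times.

***Quantum reservoir computing.—*** We use the model of Ref. [4]. The reservoir has $N$ qubits and dimension $d=2^N$. One qubit $A$ is reset at each step, and the remainder $\bar A$ has dimension $n=d/2$. An input $u\in[0,1]$ acts through
$$\mathcal E_u(X)=U[\rho_{\rm in}(u)\otimes \operatorname{Tr}_AX]U^\dagger,\qquad U=e^{-iHt},$$
where $\rho_{\rm in}(u)$ projects onto $|\psi(u)\rangle=\sqrt{1-u}\,|0\rangle+\sqrt u\,|1\rangle$. The Hamiltonian has density proportional to $\exp(-\frac d2\operatorname{Tr}H^2)$, and $t>0$.

A history is a sequence $\mathbf u=(u_0,u_1,\dots)$, where $u_j$ arrived $j$ steps before the readout. The inputs are i.i.d. with a fixed law that is not a point mass. The stationary state is $\rho(\mathbf u)=\lim_\ell\mathcal E_{u_0}\cdots\mathcal E_{u_\ell}(I/d)$. We show in Sec. S3 that it exists almost surely for large $d$.

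The features are $x_i=\operatorname{Tr}(O_i\rho)$, for fixed Hermitian $O_1,\dots,O_m$ with $\operatorname{Tr}(O_iO_j)=\delta_{ij}$. A target is a fixed function $y(\mathbf u)$ of variance $\sigma_y^2\in(0,\infty)$. Let $\Sigma$ be the feature covariance and $\mathbf c$ the feature–target covariance. Ridge regression with penalty $\lambda>0$ has performance
$$P_\lambda=1-\mathrm{NMSE}=\sigma_y^{-2}\,\mathbf c^{\mathsf T}\big[(\Sigma+\lambda)^{-1}+\lambda(\Sigma+\lambda)^{-2}\big]\mathbf c, \tag{1}$$
where NMSE is the normalized mean-squared error. Following Ref. [4], $y$ is a *lag-$\tau$ innovation target* if averaging it over $u_\tau$ alone gives a constant.

***Chaotic regime: forgetting without the EDA.—*** Let $\mathbf u'$ be $\mathbf u$ with $u_\tau$ independently resampled. The mean influence of that input is
$$\overline{\mathcal I}_\tau=\tfrac12\,\mathbb E_U\mathbb E_{\rm in}\|\rho(\mathbf u)-\rho(\mathbf u')\|_2^2 .$$
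For the GUE, the EDA asserts that $\overline{\mathcal I}_{j+1}/\overline{\mathcal I}_j=\bar q_t+o(1)$ for $1\le j<\tau$. Here $\bar q_t$ is the mean factor by which one cycle multiplies the squared norm of a fixed traceless memory operator. Under this assumption, and for $t\ge\sqrt d$, Theorem 1 of Ref. [4] gives
$$\mathbb E_UP_\lambda\le\frac{2\overline{\mathcal I}_1}{\lambda}\Big[\frac12+o(1)\Big]^{\tau-1}. \tag{2}$$

Our constants come from the fidelity $F(u,u')=|\langle\psi(u)|\psi(u')\rangle|^2$ of two independent inputs:
$$\beta=\tfrac12\big(\mathbb E F^2\big)^{1/2}\in[\tfrac14,\tfrac12),\qquad v=1-\mathbb EF>0 .$$
Uniform inputs give $\beta=\frac14\sqrt{14/9+\pi^2/8}\approx0.418$, and fair binary inputs give $\beta=2^{-3/2}\approx0.354$. Put
$$T=\min\{t,d\},\qquad \eta=\frac1t+\frac\tau d .$$
Below, $c,C>0$ depend only on the input law, $T\geq C$, and $\tau\ge1$. Each $o(1)$ tends to zero as $\eta\to0$, uniformly in the target, the observables, and $\lambda$.

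**Theorem 1 (Unconditional GUE forgetting).** *Every lag-$\tau$ innovation target satisfies*
$$\mathbb E_UP_\lambda\le\frac{2\overline{\mathcal I}_1}{\lambda}\,[\beta+o(1)]^{\tau-1}. \tag{3}$$
*If $\operatorname{Tr}_{\bar A}O_i=0$ for all $i$, the right side may be multiplied by $m/(n^2-1)$.*

The last condition covers every Pauli string that acts nontrivially on $\bar A$. The extra factor is a concentration effect of the kind studied in Ref. [5].

The proof of Eq. (2) bounds performance by influence. That route cannot give Eq. (3), because the influence does halve at each step.

**Theorem 2 (Decay of the influence).**

*(a) For $\tau\le T^c$,*
$$\overline{\mathcal I}_\tau=\frac{3v+O(T^{-c})}{2^\tau d},$$
*and the EDA holds on this window with error $O(T^{-c})$.*

*(b) As $\eta\to0$, $\ \overline{\mathcal I}_\tau\le\overline{\mathcal I}_1[\frac12+o(1)]^{\tau-1}$.*

*(c) Let $T^{-c}\le\varepsilon\le\frac14$. With probability at least $1-\exp(-\varepsilon^Cd)$, for every $\tau$ and any two histories with the same $\tau$ most recent inputs,*
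$$\|\rho(\mathbf u)-\rho(\mathbf u')\|_1^2\le d\,\|\rho(\mathbf u)-\rho(\mathbf u')\|_2^2\le\varepsilon^{-C}(\tfrac12+\varepsilon)^\tau .$$

For $t\ge\sqrt d$, the window in (a) is exponentially long in $N$. Part (c) places no limit on the delay, and its trace-norm bound constrains every measurement.

Performance decays faster than influence because later inputs send the surviving signal into input-dependent directions of operator space. A linear readout cannot follow these directions. We quantify this loss by driving two independent reservoirs with the same inputs.

Little further gain in the decay factor is possible. Let $\mu$ be the top eigenvalue of $F$ as an integral operator with respect to the input law. At fixed delays the optimal factor is $\mu/2$ (Sec. S4), which is approximately $0.409$ for uniform inputs.

***Readout without regularization.—*** Equations (2) and (3) become empty as $\lambda\to0$, which leaves open whether large weights could recover a weak memory. For Pauli readouts of moderate size they cannot.

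**Theorem 3 (Forgetting for every penalty).** *Let the observables be $m$ distinct normalized nonidentity Pauli strings on $\bar A$. Let $0<\alpha\le\frac12$ and $m/\alpha\le T^c$. For each lag-$\tau$ innovation target, with probability at least $1-\alpha$,*
$$\sup_{\lambda>0}P_\lambda\le(m/\alpha)^C\,[\beta+o(1)]^{\tau-1}.$$

Performance therefore becomes small after $O(\log m)$ steps, even with exact expectation values.

***Very long delays: rare reservoirs.—*** An ensemble average needs some restriction on $\tau$, since rare Hamiltonians contain an almost isolated memory.

**Proposition 4 (Failure of the averaged bound).** *For fair binary inputs there is a single observable such that, for $y=u_\tau$ and every $\tau$,*
$$\mathbb E_UP_\lambda\ge(26\tau)^{-17d}/(1+\lambda).$$

For fixed $\lambda$, a bound of the form (2) with any fixed factor below one is thus false once $\tau$ exceeds a constant times $d\log d$. By the theorem of Ref. [4], the EDA also fails on such windows for these inputs.

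***Discussion.—*** Rapid forgetting in the chaotic regime follows from GUE statistics alone. Together with the free-fermion obstruction of Ref. [4], this establishes both limitations in that account of the edge of chaos without a decorrelation hypothesis. Our constants are not optimized, so the results are asymptotic and give no useful numbers at the sizes simulated in Ref. [4]. Two gaps remain: the best factor valid for all $\tau=o(d)$ lies between $\mu/2$ and $\beta$, and the averaged bound is undecided for delays between $d$ and $d\log d$.

---

# Supplemental Material

Section S1 fixes notation and lists the results we quote. Section S2 estimates long Haar chains, and Sec. S3 transfers the estimates to GUE dynamics. Section S4 proves Theorems 1 and 2, Sec. S5 proves Theorem 3, and Sec. S6 proves Proposition 4.

## S1. Notation and quoted results

The constants $c,C$ may change from line to line. Write $\operatorname{tr}$ for the normalized trace and $|X|^2=\operatorname{tr}X^\dagger X$. For a matrix, $\|\cdot\|$ is the operator norm. For a superoperator, it is the norm induced by $|\cdot|$. The symbol $\|\cdot\|_0$ denotes the norm of the restriction to traceless matrices or, for two copies, to the tensor product of the traceless subspaces. A permutation $\pi$ has $\#\pi$ cycles.

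We have $\mathcal E_u=\mathcal U\mathcal R_u$, where $\mathcal U(X)=UXU^\dagger$ and
$$\mathcal R_u(X)=\sum_{a=0}^1E_a(u)XE_a(u)^\dagger,\qquad E_a(u)=|\psi(u)\rangle\langle a|\otimes I .$$
Then $\|\mathcal R_u\|=\sqrt2$, and
$$\operatorname{tr}[E_a(u)E_b(u')^\dagger]=\tfrac12\delta_{ab}\langle\psi(u')|\psi(u)\rangle. \tag{S1}$$

Put $\mathcal V(X)=\mathcal U(X)-(\operatorname{tr}X)I$, which is $\mathcal U$ minus its Haar mean. For an input word $w=(w_1,\dots,w_\ell)$, define
$$\mathcal E_w=\mathcal E_{w_1}\cdots\mathcal E_{w_\ell},\qquad \mathcal T_w=\mathcal V\mathcal R_{w_1}\mathcal V\cdots\mathcal R_{w_\ell}\mathcal V .$$
The map $\mathcal T_w$ annihilates $I$ and equals $\mathcal E_w\mathcal U$ on traceless matrices. Hence $\|\mathcal T_w\|=\|\mathcal E_w\|_0$.

Let $X_u=(2\rho_{\rm in}(u)-I)\otimes I$, a traceless matrix of norm one. Iterating $\mathcal E_u(I)=I+\mathcal UX_u$ gives
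$$d\rho(\mathbf u)-I=\sum_{i\ge0}S_i(\mathbf u),\qquad S_i(\mathbf u)=\mathcal T_{(u_0,\dots,u_{i-1})}X_{u_i}. \tag{S2}$$
We write $S^{(\tau)}=\sum_{i\ge\tau}S_i$. The terms with $i<\tau$ depend only on $u_0,\dots,u_{\tau-1}$.

We use four known results.

**(W) Weingarten calculus** [11, Lemmas 2.1, 2.8, 3.3 and Theorems 2.7, 3.1]. Let $d\ge q$. The Haar mean of a product of $q$ entries of $U$ and $q$ entries of $\bar U$ is a sum over pairs of bijections between the two sets of entries, one matching row indices and one matching column indices. If the bijections differ by the permutation $\sigma$, the coefficient is
$$\mathrm{Wg}(\sigma)=(-1)^{|\sigma|}d^{-q-|\sigma|}\sum_{g\ge0}N_g(\sigma)d^{-2g},\qquad|\sigma|=q-\#\sigma .$$
Here $N_g(\sigma)$ counts factorizations of $\sigma$ into $|\sigma|+2g$ transpositions whose larger entries weakly decrease. It satisfies $N_g(\sigma)\le4^{|\sigma|}(6q^{7/2})^g$.

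**(F) Asymptotic freeness** [12]. As $d\to\infty$, a Haar unitary becomes free from $M_2\otimes I$ with respect to $\mathbb E\operatorname{tr}$, and its nonzero powers have mean trace zero.

**(C) Concentration** [13, Corollary 17]. Let $G$ be a real function of independent Haar unitaries that is $L$-Lipschitz for the $\ell^2$-sum of Hilbert–Schmidt distances. Then $\Pr(G\ge\mathbb EG+x)\le e^{-dx^2/(12L^2)}$.

**(D) Eigenvalue counts** [14, Theorem 7]. The eigenvalues of a GUE or Haar matrix form a determinantal process with a rank-$d$ projection kernel. The number in any Borel set is therefore distributed as a sum of $d$ independent Bernoulli variables.

## S2. Haar averages of long chains

In this section $U$ is Haar distributed. We first record a known counting bound, with a proof by Chapuy's trisection argument [15].

**Lemma S1 (Permutation count).** *Let $\gamma$ be a permutation of $M\ge2$ points with one or two cycles. Put $h(\pi)=M+\#\gamma-\#\pi-\#(\pi\gamma)$. Then $h(\pi)\ge0$, and at most $2\cdot4^MM^{3h/2}$ permutations have $h(\pi)\le h$.*

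*Proof.* Joining the two cycles of $\gamma$ by a transposition does not increase $h(\pi)$. We may therefore assume $\gamma x=x+1$ modulo $M$.

Put $\varphi=\pi\gamma$. For $x<M$, exactly one of $\varphi x\le x$ and $\pi(x+1)\ge x+1$ holds. Also $\varphi M\le M$ and $\pi1\ge1$. Thus
$$|\{x:\pi x\ge x\}|+|\{x:\varphi x\le x\}|=M+1 .$$
Every cycle of $\pi$ or $\varphi$ contributes at least one to its count. So $h(\pi)\ge0$, and by parity $h(\pi)=2g$.

If $g>0$, some cycle contributes at least two. Suppose it is a cycle of $\varphi$. It then contains three points whose cyclic orders under $\varphi$ and $\gamma$ are opposite. Right multiplication by a suitable 3-cycle on these points splits this cycle of $\varphi$ into three, while $\gamma=\pi^{-1}\varphi$ remains a single cycle. For a cycle of $\pi$, argue in the same way with $\gamma^{-1}=\varphi^{-1}\pi$.

Among pairs $(\pi,\varphi)$ for which $\pi^{-1}\varphi$ is an $M$-cycle, those with parameter $g$ are thus at most $M^3$ times as numerous as those with parameter $g-1$. By conjugation the count for fixed $\gamma$ does not depend on the cycle $\gamma$. For $g=0$ it is a Catalan number [16], at most $4^M$. Summing $4^MM^{3g}$ over $g\le h/2$ gives the claim. ∎

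We consider two kinds of chain, each with parameters $q$ and $s$:

- **(I)** $Z=d^{-2}\,\mathbb E\operatorname{Tr}(\mathcal T_{w^1}^*\mathcal T_{w^2}\cdots\mathcal T_{w^{2p-1}}^*\mathcal T_{w^{2p}})$, a superoperator trace with $2p$ words of length $\ell$. Here $q=2p(\ell+1)$ and $s=4p$.
- **(II)** $Z=\mathbb E\operatorname{tr}[S_i(\mathbf u)S_j(\mathbf u')]$. Here $q=i+j+2$ and $s=4$.

**Lemma S2 (Chain estimate).** *Put $B=(16q/s)^{20s}$, and suppose $\xi=(4q)^{34}/d\le\frac12$. Then*
$$|Z|\le2B\,2^{-q/2},\qquad|Z-Z_\infty|\le3\xi B\,2^{-q/2},$$
*where $Z_\infty=\lim_{d\to\infty}Z$. In case (I), if all inputs are drawn independently from the input law, then*
$$(\mathbb E_{\rm in}|Z|^2)^{1/2}\le2B\,\beta^{q/2}.$$

*Proof.*

*1. Expansion.* First replace each $\mathcal V$ by $\mathcal U$ and expand each reset in Kraus operators. The map $X\mapsto YXY^\dagger$ has trace $\operatorname{Tr}Y\operatorname{Tr}Y^\dagger$. We therefore obtain two matrix traces in case (I) and one in case (II).

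These traces contain a set $L$ of $2q$ *letters*, each an occurrence of $U$ or $U^\dagger$. The two letters from one conjugation are *twins*. Let $\gamma$ send each letter to the next one in its trace. The *corner* $x$ is the position between the letters $x$ and $\gamma x$. It carries a matrix $B_x\in M_2\otimes I$ of norm at most one.

A corner between letters of opposite types is a *turn*. There are $s$ turns, and each trace contains one. Every other corner comes from a reset. Each reset places $E_a(u)$ between two letters $U$, and $E_a(u)^\dagger$ between their twins in reverse order.

In (W), encode the two bijections by a permutation $\pi$ of $L$ that exchanges the two types of letter. It identifies the left index of $x$ with the right index of $\pi x$. Up to conjugacy, $\sigma$ is the restriction of $\pi^2$ to the letters $U$, so $|\sigma|=q-\#\pi$.

Summing over matrix indices gives one trace for each cycle of $\varphi=\pi\gamma$. We call these cycles *faces* and set
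$$\omega(\pi)=\sum_{\text{Kraus indices}}\ \prod_{\text{faces}}\operatorname{tr}(B_xB_{\varphi x}B_{\varphi^2x}\cdots).$$
This number does not depend on $d$.

*2. Centering.* We restore $\mathcal V$ by the centered Weingarten calculus of Bordenave and Collins [8]. Call a twin pair *closed* if it is a 2-cycle of $\pi$, and let $f$ be the number of closed pairs.

Restoring $\mathcal V$ subtracts from each product of twin entries its mean. This mean is $1/d$ times the index constraint of a closed pair. The coefficient of $\pi$ thus becomes $\sum_J(-1/d)^{|J|}\mathrm{Wg}(\sigma_J)$. Here $J$ runs over sets of closed pairs, and $\sigma_J$ is $\sigma$ with the corresponding fixed points removed.

By inclusion–exclusion, the only factorizations that survive in (W) are those involving all $f$ of these fixed points. Multiply out such a factorization one transposition at a time. Exactly $g$ of the steps split a cycle. A point that is moved and ends up fixed must be isolated by a split, and one split isolates at most two points. Hence $2g\ge f$.

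With $h=2q+\#\gamma-\#\pi-\#\varphi$, we obtain
$$Z=\sum_\pi d^{-h}W(\pi)\omega(\pi),\qquad|W(\pi)|\le2\cdot4^{|\sigma|}(3q^2/d)^f . \tag{S3}$$
The difference between $W(\pi)$ and its limit as $d\to\infty$ obeys the same bound with $\max\{f,1\}$ in place of $f$.

*3. Most faces have two corners.* The cycles of $\pi$ have even length, so $e_\pi=2q-2\#\pi=2|\sigma|$ is their total excess over length two. Let $e_\varphi$ be the total excess of the faces longer than two. A face of length one is a turn, so $e_\varphi\le2q-2\#\varphi+s$. Therefore
$$e_\pi+e_\varphi\le s+2h. \tag{S4}$$

Call a face *regular* if it has two corners, neither is a turn, and all letters adjacent to them lie in 2-cycles of $\pi$. Let $D$ be the number of corners in irregular faces.

Faces longer than two contain at most $3e_\varphi$ corners. Shorter faces with a turn contain at most $2s$. At most $2e_\pi$ letters lie in long cycles of $\pi$, and the two-corner faces adjacent to them contain at most $8e_\pi$ corners. Hence
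$$D\le10s+16h. \tag{S5}$$

*4. Weight of a permutation.* Form a multigraph whose vertices are the resets, of which there are at most $q$. Each regular face is an edge joining the resets of its two corners. There are $q-D/2$ edges, and all degrees are at most two.

A regular face contains one $E$ and one $E^\dagger$. By (S1), it forces their Kraus indices to agree and contributes a factor of modulus $\frac12\sqrt F$. Every other face contributes at most one in modulus.

If an edge is a loop and $x$ is its corner carrying $E$, then $\gamma x$ and its twin form a closed pair. So there are at most $f$ loops. At most $D/2$ vertices are isolated. All remaining components have at least two vertices, so there are at most $q/2+D/4+f/2$ components in total. Each has one free Kraus index, which gives
$$|\omega(\pi)|\le2^{-q/2+3D/4+f/2}\prod_{\text{edges}}\sqrt F .$$

Now let the inputs be independent. As an integral operator, $F$ is positive semidefinite with Hilbert–Schmidt norm $2\beta\ge\frac12$. The mean of $\prod F$ along a path with $r$ edges is $\langle1,F^r1\rangle$. Along a cycle with $r\ge2$ edges it is $\operatorname{Tr}F^r$. Both are at most $(2\beta)^r$. At least $q-D/2-f$ edges are not loops. We conclude that
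$$|\omega(\pi)|\le2^{-q/2}\,2^{D+f},\qquad(\mathbb E_{\rm in}|\omega(\pi)|^2)^{1/2}\le\beta^{q/2}\,2^{D+f}. \tag{S6}$$

*5. Number of permutations.* Let $L'$ consist of the letters adjacent to a corner of an irregular face. It meets every cycle of $\gamma$ and has at most $M_*=20s+32h$ elements. It is invariant under $\pi$: it contains all long cycles, and the two letters of a 2-cycle are adjacent to the same faces.

If $z\notin L'$, regularity of the corner before $z$ gives $\pi z=\gamma^{-1}\pi\gamma^{-1}z$. Proceeding along $\gamma$, we can thus recover $\pi$ from $L'$ and $\pi|_{L'}$.

Give $L'$ the cyclic orders induced by $\gamma$. Restriction to $L'$ does not increase $h$. Indeed, splitting a 2-cycle of $\pi$ into fixed points raises $\#\pi$ by one and lowers $\#\varphi$ by at most one. Deleting a fixed point of $\pi$ then lowers both $\#\pi$ and the number of letters by one, and preserves $\#\varphi$ and $\#\gamma$.

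By Lemma S1, the number of $\pi$ with a given $h$ is at most
$$\sum_{M\le M_*}\binom{2q}M\,2\cdot4^M(2q)^{3h/2}\le2e^s(8q/s)^{20s+32h}(2q)^{3h/2}. \tag{S7}$$
Here we used $\sum_{M\le M_*}\binom{2q}M\le z^{-M_*}(1+z)^{2q}$ with $z=s/(2q)\le1$.

*6. Summation.* Combine (S3)–(S7), using $6q^2/d\le\xi<1$. The terms with a given $h$ contribute at most
$$4\,(2^{11}e)^s(8q/s)^{20s}\Big[\frac{2^{18}(8q/s)^{32}(2q)^{3/2}}d\Big]^h2^{-q/2}\le B\,\xi^h\,2^{-q/2}.$$
Summing over $h\ge0$ proves the first bound. Minkowski's inequality gives the $L^2$ bound in the same way.

The terms with $h\ge1$ total at most $2\xi B2^{-q/2}$. By the last sentence of step 2, the terms with $h=0$ differ from their limit by at most $\xi B2^{-q/2}$. This proves the remaining bound. ∎

The limit in case (II) is a recursive kernel of the type found by Wang [6], and we derive it by the same freeness argument.

**Lemma S3 (Limiting overlaps).** *In case (II), $Z_\infty=\delta_{ij}k_i(\mathbf u,\mathbf u')$, where*
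$$k_i(\mathbf u,\mathbf u')=[2F(u_i,u_i')-1]\prod_{r<i}\frac{F(u_r,u_r')}2 .$$

*Proof.* Work in the free limit (F). Call a word $B_0U^{\pm1}B_1\cdots U^{\pm1}B_r$, with $r\geq1$ and coefficients in $M_2$, *reduced* if each coefficient between opposite powers is traceless. A reduced word has trace zero. To see this, split the other coefficients into scalar and traceless parts and apply the definition of freeness.

Every $S_i$ is a sum of reduced words beginning with $U$ and ending with $U^\dagger$. For two such sums $z,z'$ and $B_1,B_2\in M_2$, it follows that $\operatorname{tr}(B_1z)=0$. It also follows that $\operatorname{tr}(B_1zB_2z')=0$ if $B_2$ is traceless or, by cyclicity, if $B_1$ is. Thus
$$\operatorname{tr}(B_1zB_2z')=\operatorname{tr}B_1\operatorname{tr}B_2\operatorname{tr}(zz').$$
With (S1), this gives
$$\operatorname{tr}[\mathcal R_u(z)\mathcal R_{u'}(z')]=\tfrac12F(u,u')\operatorname{tr}(zz'),\qquad\operatorname{tr}[X_u\mathcal R_{u'}(z')]=0 .$$
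Since $\operatorname{tr}(X_uX_{u'})=2F(u,u')-1$, induction completes the proof. ∎

The function $2F-1$ is the inner product of the two Bloch vectors, so each $k_i$ is a positive semidefinite kernel. We write $k^{(\tau)}=\sum_{i\ge\tau}k_i$.

## S3. Uniform contraction for GUE reservoirs

**Lemma S4 (Coupling).** *The GUE evolution $U$ can be coupled with a Haar unitary $U_0$ so that, for all $x>0$,*
$$\Pr\big[\|U-U_0\|>4\pi(1/t+1/d+x)\big]\le4d\,e^{-2x^2d}.$$
*In particular, $\mathbb E\|U-U_0\|\le CT^{-1/4}$.*

*Proof.* The mean eigenvalue density of $H$ is $p_d=d^{-1}\sum_{j<d}h_j^2$, where the $h_j$ are the orthonormal Hermite functions for the weight $e^{-dE^2/2}$. The relation
$$h_j'=\tfrac{\sqrt d}2\big(\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}\big)$$
telescopes to $p_d'=-h_dh_{d-1}$. Hence $\int|p_d'|\le1$.

For $a\in[0,1]$, let $\nu(a)$ be the fraction of eigenphases of $U$ in $[0,2\pi a)$. The indicator of the corresponding energies, minus $a$, has period $2\pi/t$ and a primitive bounded by $2\pi a(1-a)/t\le2/t$. Integration by parts gives $|\mathbb E\nu(a)-a|\le2/t$.

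Apply (D) and Hoeffding's inequality at the points $a=j/d$, and use monotonicity between them. Except with probability $2de^{-2x^2d}$,
$$\sup_a|\nu(a)-a|\le2/t+1/d+x .$$
The $j$th smallest eigenphase is then within $2\pi(2/t+1/d+x)$ of $2\pi j/d$. The same holds for $U_0$ without the term $2/t$.

Both ensembles are conjugation invariant. We may therefore sort both spectra and use a common independent Haar eigenbasis. This proves the tail bound, and $x=d^{-1/4}$ gives the bound on the mean. ∎

For two unitaries $U,U'$, define the two-copy map $\mathcal M=\mathbb E_u[\mathcal E_u^U\otimes\mathcal E_u^{U'}]$.

**Lemma S5 (Contraction at all lengths).** *Let $U,U'$ be independent GUE evolutions, or independent Haar unitaries. Let $T^{-c}\le\varepsilon\le\frac14$. With probability at least $1-\exp(-\varepsilon^Cd)$, for every $\ell\geq0$ and every word $w$ of length $\ell$,*
$$\|\mathcal E_w\|_0^2\le\varepsilon^{-C}(\tfrac12+\varepsilon)^\ell,\qquad\|\mathcal M^\ell\|_0\le\varepsilon^{-C}(\beta+\varepsilon)^\ell. \tag{S8}$$

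We denote by $\mathcal G_\varepsilon$ the set of $U$ that satisfy the first bound for all words.

*Proof.*

*1. Short Haar words.* Put $\ell_0=\lfloor d^{1/120}\rfloor$ and $p=2\ell_0^2$. For $\ell\le\ell_0$ and large $d$, Lemma S2 applies to chains of type (I). It gives
$$\mathbb E\|\mathcal E_w\|_0^{2p}\le\mathbb E\operatorname{Tr}(\mathcal T_w^*\mathcal T_w)^p\le2d^2\big[(8\ell+8)^{40}\,2^{-\ell/2}\big]^{2p}.$$

Next, $\|\mathcal M^\ell\|_0$ is the norm of $\mathcal S=\mathbb E_w[\mathcal T_w^U\otimes\mathcal T_w^{U'}]$. Independence of $U$ and $U'$ gives $\mathbb E\operatorname{Tr}(\mathcal S^*\mathcal S)^p=d^4\,\mathbb E_{\rm in}Z^2$. Hence
$$\mathbb E\|\mathcal M^\ell\|_0^{2p}\le4d^4\big[(8\ell+8)^{80}\beta^\ell\big]^{2p}.$$
By Markov's inequality, each norm exceeds twice its bracket with probability at most $4d^4\,16^{-\ell_0^2}$.

Write $u=\sin^2\vartheta$, so that $\|\mathcal R_u-\mathcal R_{u'}\|\le2|\vartheta-\vartheta'|$. Rounding all angles to a grid of mesh $4^{-\ell}$ changes $\mathcal E_w$ by at most $2^{-\ell/2}$ and leaves at most $8^{\ell^2}$ words. By a union bound, the set $\mathcal A$ of pairs satisfying
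$$\|\mathcal E_w\|_0\le C(\ell+1)^{40}2^{-\ell/2},\qquad\|\mathcal M^\ell\|_0\le C(\ell+1)^{80}\beta^\ell$$
for all $\ell\le\ell_0$ and all $w$ has Haar measure at least $\frac12$.

*2. All lengths.* Put $r=(\frac12+\frac\varepsilon2)^{1/2}$ and $r'=\beta+\frac\varepsilon2$. On $\mathcal A$, for $\ell\le\ell_0$, the two norms are at most $Mr^\ell$ and $Mr'^\ell$, with $M=C\varepsilon^{-80}$.

For small $c$ we have $\varepsilon\ge\ell_0^{-1/2}$, so at $\ell=\ell_0$ these bounds hold without the factor $M$. Cutting a word into blocks of length $\ell_0$ extends them to every $\ell$.

*3. Stability.* Move both unitaries of a pair in $\mathcal A$ by at most $\delta$ in operator norm. Each $\mathcal E_u$ changes by at most $3\delta$, and $\mathcal M$ by at most $9\delta$. All these maps preserve the traceless subspaces.

Expand a perturbed product in the differences. A term with $j$ differences has at most $j+1$ unperturbed blocks, so
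$$\|\mathcal E_w\|_0\le\sum_j\binom\ell jM^{j+1}r^{\ell-j}(3\delta)^j=M(r+3M\delta)^\ell .$$
Likewise $\|\mathcal M^\ell\|_0\le M(r'+9M\delta)^\ell$. Thus (S8) holds if $\delta=\varepsilon/(18M)$.

*4. Probability.* The Hilbert–Schmidt distance of a Haar pair from $\mathcal A$ is 1-Lipschitz and vanishes with probability at least $\frac12$. Applying (C) to its negative shows that its mean is at most $3/\sqrt d$.

For small $c$ we have $\delta\ge T^{-1/5}$. By (C) and Lemma S4, a GUE or Haar pair is then within $\delta$ of $\mathcal A$ in operator norm, except with probability
$$Cd\,e^{-c\delta^2d}\le\exp(-\varepsilon^Cd).\qquad∎$$

*Existence of the stationary state.* On $\mathcal G_\varepsilon$, the series (S2) converges for every history. We now show that it converges almost surely off this set as well.

Fix $u_*$ in the support of the input law. Consider the determinant of $1-\mathcal E_{u_*}\otimes\mathcal E_{u_*}$ on two traceless copies. It is real analytic in $U$ and nonzero on the nonempty set $\mathcal G_{1/4}$. It is therefore nonzero for Haar-almost every $U$. The same holds for the GUE evolution, whose law is absolutely continuous.

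The eigenvalues of a channel lie in the closed unit disc and come in conjugate pairs. So $\mathcal E_{u_*}$ almost surely has spectral radius below one on traceless matrices. For some $\ell$, every word of length $\ell$ with inputs near $u_*$ then halves the trace norm of traceless Hermitian matrices. Such words almost surely occur infinitely often, and no channel increases this norm. Hence $\rho(\mathbf u)$ exists and does not depend on the initial state.

## S4. Influence and performance

Fix a sufficiently small $c_0>0$ and put $K=\lfloor T^{c_0}\rfloor$. By Lemma S5, the complement of $\mathcal G_{1/K}$ has probability at most $e^{-\sqrt d}$ in both ensembles.

**Lemma S6 (GUE overlaps).** *For $0\le\tau\le K/2$ and any two histories,*
$$\mathbb E_U\Big[1_{\mathcal G_{1/K}}\big|\operatorname{tr}[S^{(\tau)}(\mathbf u)S^{(\tau)}(\mathbf u')]-k^{(\tau)}(\mathbf u,\mathbf u')\big|\Big]\le T^{-1/5}\,2^{-\tau}.$$

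*Proof.* For $i,j\le K$, put $G(U)=2^{(i+j)/2}\operatorname{tr}[S_i(\mathbf u)S_j(\mathbf u')]$. For every $U$ we have $|G|\le4^K$.

On $\mathcal G_{1/K}$, words of length $\ell\le K$ satisfy $\|\mathcal E_w\|_0\le K^C2^{-\ell/2}$. Replacing one conjugation at a time shows that, on this set, $G$ is $K^C$-Lipschitz in operator norm. It is also bounded there by $K^C$. Extend this restriction to a function $\tilde G$ on all unitaries with the same two bounds.

Three estimates now apply:

- In both ensembles, $\mathbb E|G-\tilde G|\le(4^K+K^C)e^{-\sqrt d}\le1/d$.
- By (C), the Haar standard deviation of $\tilde G$ is at most $K^Cd^{-1/2}$.
- By Lemma S4, $\mathbb E|\tilde G(U)-\tilde G(U_0)|\le K^CT^{-1/4}$.

Lemmas S2 and S3 give the Haar mean of $G$ up to $K^C/d$. Altogether,
$$\mathbb E_U\big|\operatorname{tr}[S_i(\mathbf u)S_j(\mathbf u')]-\delta_{ij}k_i\big|\le K^CT^{-1/4}\,2^{-(i+j)/2}.$$
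Sum this over $\tau\le i,j\le K$. On $\mathcal G_{1/K}$, the terms with $i>K$ or $j>K$ total at most $K^C2^{-(\tau+K)/2}\le K^C2^{-K/4}2^{-\tau}$. The tail of $k^{(\tau)}$ is at most $2^{-K}$. The claim follows for small $c_0$ and large $T$. ∎

For long delays we use the following choice of $\varepsilon$. Suppose $\tau>\frac1{10}\log_2T$, so that $\tau\to\infty$ as $\eta\to0$. Put
$$\varepsilon=\eta^{c_1}+1/\tau$$
with $c_1>0$ small. Since $\eta\ge1/T$, Lemma S5 applies. Moreover $\varepsilon^Cd\ge\sqrt\eta\,d\ge\max\{\tau/\sqrt\eta,\sqrt d\}$. As $\eta\to0$ we therefore have
$$\varepsilon\to0,\qquad(C\varepsilon^{-C})^{1/(\tau-1)}\to1,\qquad e^{-\varepsilon^Cd/2}\le4^{-\tau}/d. \tag{S9}$$

**Proof of Theorem 2.** We start with (c). On $\mathcal G_\varepsilon$, summing (S8) gives $|S^{(\tau)}|^2\le\varepsilon^{-C}(\frac12+\varepsilon)^\tau$. If two histories share their $\tau$ most recent inputs, then
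$$d\,\|\rho(\mathbf u)-\rho(\mathbf u')\|_2^2=|S^{(\tau)}(\mathbf u)-S^{(\tau)}(\mathbf u')|^2 . \tag{S10}$$
Together with $\|X\|_1^2\le d\|X\|_2^2$, this proves (c).

For (a), let the histories differ only at position $\tau$, and write $F=F(u_\tau,u'_\tau)$. Then $k_i(\mathbf u,\mathbf u)=2^{-i}$ and $k_\tau(\mathbf u,\mathbf u')=(2F-1)2^{-\tau}$. For $i>\tau$ we have $k_i(\mathbf u,\mathbf u')=F2^{-i}$. Hence
$$k^{(\tau)}(\mathbf u,\mathbf u)-k^{(\tau)}(\mathbf u,\mathbf u')=3(1-F)\,2^{-\tau}. \tag{S11}$$
Expand (S10), apply Lemma S6, and average over inputs. The complement of $\mathcal G_{1/K}$ adds at most $e^{-\sqrt d}$ to $\overline{\mathcal I}_\tau$. This proves the formula in (a) for $\tau\le K/2$. Successive influences on this window have ratio $\frac12+O(T^{-c})$.

A Haar conjugate of a traceless matrix has isotropic second moments on the traceless subspace. The Haar value of $\bar q_t$ is therefore $2(n^2-1)/(d^2-1)$. The one-step factor is Lipschitz in $U$ in operator norm, with an absolute constant. Lemma S4 thus gives $\bar q_t=\frac12+O(T^{-1/4})$, and the EDA follows.

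Part (b) follows from (a) when $\tau\le\frac1{10}\log_2T$. Otherwise (c) gives
$$d\,\overline{\mathcal I}_\tau\le\varepsilon^{-C}(\tfrac12+\varepsilon)^\tau+d\,e^{-\varepsilon^Cd}.$$
Now use (S9) and $d\,\overline{\mathcal I}_1\to3v/2$. ∎

**Proof of Theorem 1.** Normalize $y$ to mean zero and variance one. As in Ref. [4], put $C_U=\mathbb E_{\rm in}[y\rho]$. Then $\|C_U\|_2\le1$. Equation (1) and Bessel's inequality give
$$P_\lambda\le2\|\mathbf c\|^2/\lambda\le2\|C_U\|_2^2/\lambda .$$
It suffices to prove
$$\mathbb E_U\|C_U\|_2^2\le\overline{\mathcal I}_1\,[\beta+o(1)]^{\tau-1}. \tag{S12}$$
The innovation property makes $y$ orthogonal to every function that does not involve $u_\tau$. On any $\mathcal G_\varepsilon$ we thus have $d\|C_U\|_2^2=|\mathbb E_{\rm in}[yS^{(\tau)}]|^2$.

*1. Short delays.* Let $\tau\le\frac1{10}\log_2T$. Lemma S6 gives
$$d\,\mathbb E_U\|C_U\|_2^2=\langle y,k^{(\tau)}y\rangle+O(T^{-1/5}2^{-\tau}). \tag{S13}$$
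As an integral operator, $k^{(\tau)}=(F/2)^{\otimes\tau}\otimes k^{(0)}$, where the last factor acts on $(u_\tau,u_{\tau+1},\dots)$.

Compress $k^{(0)}$ to functions whose mean in the first variable is zero. The result is positive semidefinite, and by (S11) its trace is $3v$. Since $\mu\le2\beta$,
$$\langle y,k^{(\tau)}y\rangle\le3v(\mu/2)^\tau\le3v\beta^\tau. \tag{S14}$$
The error in (S13) is $O(T^{-1/10}\beta^\tau)$ because $\beta\ge\frac14$. Now $d\,\overline{\mathcal I}_1\to3v/2>3v\beta$, so (S12) follows.

*2. Long delays.* Take $\varepsilon$ as in (S9), and let $\chi$ be the indicator of $\mathcal G_\varepsilon$. Define the kernel
$$Q_i(\mathbf u,\mathbf u')=\mathbb E_U\big[\chi\operatorname{tr}[S_i(\mathbf u)S_i(\mathbf u')]\big].$$
The target does not depend on $U$, so
$$\mathbb E_U\big[\chi\,|\mathbb E_{\rm in}[yS_i]|^2\big]=\langle y,Q_iy\rangle\le\|Q_i\|_{L^2}.$$
Write the square of $Q_i$ using two independent reservoirs:
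$$\|Q_i\|_{L^2}^2=\mathbb E_{U,U'}\Big[\chi(U)\chi(U')\,\big|\mathbb E_{\rm in}[S_i^U\otimes S_i^{U'}]\big|^2\Big].$$

The inner mean equals $\mathcal M^iY$, where $Y=\mathbb E_u[\mathcal UX_u\otimes\mathcal U'X_u]$ and $|Y|\le1$. When (S8) holds, its norm is at most $\varepsilon^{-C}(\beta+\varepsilon)^i$. Whenever $\chi(U)\chi(U')=1$, its norm is at most $\varepsilon^{-C}(3/4)^i$. Therefore
$$\|Q_i\|_{L^2}\le\varepsilon^{-C}\big[(\beta+\varepsilon)^i+e^{-\varepsilon^Cd/2}(3/4)^i\big].$$
Sum over $i\ge\tau$ by Minkowski's inequality, and add the contribution of $\chi=0$:
$$d\,\mathbb E_U\|C_U\|_2^2\le\varepsilon^{-C}\big[(\beta+\varepsilon)^\tau+e^{-\varepsilon^Cd/2}\big]+d\,e^{-\varepsilon^Cd}.$$
By (S9) and $\beta\geq\frac14$, this proves (S12).

*3. Fixed observables.* Let $W$ be an independent Haar unitary on $\bar A$. Conjugating $U$ by $I\otimes W$ preserves its law and conjugates $C_U$ in the same way.

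Expand $O_i=\sum_ap_a\otimes O^a$ and $C_U=\sum_ap_a\otimes C^a$ in an orthonormal Hermitian basis $(p_a)$ of $M_2$. If $\operatorname{Tr}_{\bar A}O_i=0$, every $O^a$ is traceless. Schur orthogonality then gives
$$\mathbb E_W\big[\operatorname{Tr}(O^aWC^aW^\dagger)\big]^2\le\frac{\|O^a\|_2^2\|C^a\|_2^2}{n^2-1}.$$
The Minkowski and Cauchy–Schwarz inequalities bound the mean square of each component of $\mathbf c$ by $\|C_U\|_2^2/(n^2-1)$. Hence
$$\mathbb E_U\|\mathbf c\|^2\le\frac m{n^2-1}\,\overline{\mathcal I}_1[\beta+o(1)]^{\tau-1}, \tag{S15}$$
which proves the second assertion. ∎

*Optimal factor at fixed delays.* Let $e_1$ be a normalized top eigenfunction of $F$, and let $z(u)$ be the input standardized to mean zero and variance one. One component of the Bloch vector is $1-2u$, so
$$\langle z,(2F-1)z\rangle\ge4\operatorname{Var}(u). \tag{S16}$$
Take $y=z(u_\tau)\prod_{j<\tau}e_1(u_j)$ and a complete set of observables. Since $\|\Sigma\|\le1$, we have $P_\lambda\ge\|C_U\|_2^2/(1+\lambda)$. By (S13), for each fixed $\tau$,
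$$\liminf_{T\to\infty}d\,\mathbb E_UP_\lambda\ge\frac{4\operatorname{Var}(u)}{1+\lambda}\Big(\frac\mu2\Big)^\tau .$$
This matches the decay factor in (S14).

## S5. Readout without regularization

**Proof of Theorem 3.** We bound $\Sigma$ from below. Choose $M=2^L$ between $C_1m^2/\alpha$ and $2C_1m^2/\alpha$, with $C_1$ a large constant. For small $c$ we have $M\le n$.

*1. The memory varies in many directions.* Let $\rho_{\bar A}=\operatorname{Tr}_A\rho$, and put $\kappa_U(\mathbf u,\mathbf u')=d\operatorname{Tr}[\rho_{\bar A}(\mathbf u)\rho_{\bar A}(\mathbf u')]$. The overlap of two memory states equals the overlap of the full states after one further common input. Lemma S6 therefore compares $\kappa_U$ with $\kappa=2+k^{(0)}/2$.

Both kernels are bounded by $C$ on $\mathcal G_{1/4}$. Hence
$$\mathbb E_U\big[1_{\mathcal G_{1/4}\cap\mathcal G_{1/K}}\|\kappa_U-\kappa\|_{L^2}^2\big]\le CT^{-1/5}.$$

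The input law is not a point mass, so $F$ has orthonormal eigenfunctions $e_1,e_2$ with positive eigenvalues. The functions
$$z(u_L)\prod_{j<L}e_{b_j}(u_j),\qquad b\in\{1,2\}^L,$$
are centered and orthonormal. On their span, (S16) gives $\kappa\succeq k_L/2\succeq2M^{-a}$, where $a$ depends only on the input law.

For small $c$, Markov's inequality gives $\|\kappa_U-\kappa\|_{L^2}\le M^{-a}$ except with probability $\alpha/3$. For centered $g$ we have $\langle g,\kappa_Ug\rangle=d\,\|\mathbb E_{\rm in}[g\rho_{\bar A}]\|_2^2$. The covariance operator of $\rho_{\bar A}$ then has $M$ eigenvalues of size at least $M^{-a}/d$. Let $B_1,\dots,B_M$ be corresponding orthonormal traceless Hermitian eigenvectors.

*2. The readout sees these directions.* Write $O_i=I\otimes o_i/\sqrt2$, so that $\|o_i\|=n^{-1/2}$. Conjugate $U$ by $I\otimes W$ as in Sec. S4. The resulting feature covariance satisfies
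$$\Sigma\succeq\frac{M^{-a}}{2d}\,\Gamma\Gamma^{\mathsf T},\qquad\Gamma_{ij}=\operatorname{Tr}(o_iWB_jW^\dagger).$$
Schur orthogonality gives $\mathbb E\,\Gamma_{ij}\Gamma_{i'j'}=\delta_{ii'}\delta_{jj'}/(n^2-1)$.

For fourth moments, apply (W) in dimension $n$. One permutation of four points groups the $o$'s into traces, and another groups the $B$'s. Permutations with a fixed point contribute zero, and all other products of traces have modulus at most one. Unequal permutations therefore contribute $O(n^{-5})$. So do equal 4-cycles, because a trace of four $o$'s has modulus at most $1/n$. Only equal pairings remain, and
$$n^4\,\mathbb E\,\Gamma_{ij}\Gamma_{i'j}\Gamma_{ij'}\Gamma_{i'j'}=\delta_{ii'}+\delta_{jj'}+\delta_{ii'}\delta_{jj'}+O(1/n).$$
It follows that
$$\mathbb E\,\Big\|\frac{n^2}M\Gamma\Gamma^{\mathsf T}-I\Big\|_2^2\le\frac{Cm^2}M .$$
For large $C_1$ we thus have $\Gamma\Gamma^{\mathsf T}\succeq M/(2n^2)$, except with probability $\alpha/3$. In that case $\Sigma\succeq M^{1-a}d^{-3}$.

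*3. Conclusion.* Normalize $\sigma_y=1$. By (S15), Theorem 2(a), and Markov's inequality,
$$\|\mathbf c\|^2\le C(m/\alpha)\,d^{-3}[\beta+o(1)]^{\tau-1}$$
except with probability $\alpha/3$. Equation (1) gives $P_\lambda\le\mathbf c^{\mathsf T}\Sigma^{-1}\mathbf c$ for every $\lambda$. The powers of $d$ cancel, and the remaining prefactor is at most $(m/\alpha)^C$. ∎

## S6. Rare reservoirs with long memory

**Proof of Proposition 4.** Fix orthonormal memory vectors $v_0,v_1$. Write $|ab\rangle=|a\rangle\otimes v_b$, and take
$$O=\tfrac12\,I\otimes(v_0v_0^\dagger-v_1v_1^\dagger).$$
For fair binary inputs, the mean reset $\overline{\mathcal R}(X)=\frac I2\otimes\operatorname{Tr}_AX$ is a self-adjoint unital channel. The mean state is therefore $I/d$. With $Z_A$ the Pauli operator on $A$, the covariance of the feature with $u_\tau$ is
$$\mathbf c(U)=-\frac1{2d}\operatorname{Tr}\big[(Z_A\otimes I)\,\mathcal U^*(\overline{\mathcal R}\,\mathcal U^*)^\tau O\big]. \tag{S17}$$

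By the proof of Lemma S4, with probability at least $\frac12$ the unitary $U$ has eigenvalues $z_1,z_2$ with $|z_1-z_2|\ge1$. Condition on such a spectrum and select two further eigenvalues $z_3,z_4$.

Let $J$ be the $d\times4$ matrix with columns
$$\cos\theta|01\rangle+\sin\theta|10\rangle,\qquad-\sin\theta|01\rangle+\cos\theta|10\rangle,\qquad|00\rangle,\qquad|11\rangle .$$
Let $U_*$ be a unitary having these columns as eigenvectors, with eigenvalues $z_1,\dots,z_4$. It exchanges $|01\rangle$ and $|10\rangle$ with probability $p=\frac14|z_1-z_2|^2\sin^22\theta$. Choose $\theta$ so that $p=1/(4\tau)$.

A computation on the span of the four vectors gives
$$\overline{\mathcal R}\,\mathcal U_*^*O=(1-p)O,\qquad\operatorname{Tr}[(Z_A\otimes I)\,\mathcal U_*^*O]=2p .$$
At $U_*$, the right side of (S17) thus has modulus $p(1-p)^\tau/d\ge3/(16\tau d)$.

The corresponding eigenvectors of $U$, with independent uniform phases, form a uniformly distributed orthonormal frame $V$. All such frames lie on a sphere of radius $2$ in $\mathbb R^{8d}$. For $\zeta\le1$, they can be covered by at most $(5/\zeta)^{8d}$ balls of radius $\zeta$ centered at frames, and these balls have equal measure. Hence $\|V-J\|_2\le\zeta$ with probability at least $(\zeta/5)^{8d}$.

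On this event $\|(U^\dagger-U_*^\dagger)J\|\le2\zeta$. Since $O$ is supported on the range of $J$ and $\|O\|_1=2$, we have $\|(\mathcal U^*-\mathcal U_*^*)O\|_1\le8\zeta$.

Replace the $\tau+1$ conjugations in (S17) one at a time, so that each difference acts on a multiple $(1-p)^jO$. Channels contract the trace norm, so the total change is at most $8\zeta(\tau+1)/(2d)\le8\zeta\tau/d$. With $\zeta=1/(128\tau^2)$, we obtain $|\mathbf c(U)|\ge1/(8\tau d)$.

Finally, $\sigma_y^2=\frac14$ and $\Sigma\le1$, so $P_\lambda\ge4\mathbf c^2/(1+\lambda)$. Therefore
$$\mathbb E_UP_\lambda\ge\frac{(640\tau^2)^{-8d}}{32\tau^2d^2(1+\lambda)}\ge\frac{(26\tau)^{-17d}}{1+\lambda}.\qquad∎$$
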